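# Sharp Bounds for Online Amplify-and-Forward Estimation of Gaussian Fields under Random Energy Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting sensor with a battery of capacity $C$ amplifies and forwards observations of a Gaussian field with arbitrary covariance. A fusion center that knows the transmit gains forms the minimum mean-square error (MMSE) estimate. The battery starts full. The energy packets are independent, need not be identically distributed, and have variance-to-mean ratio at most $\kappa C$. We compare the best online policy with the deterministic benchmark in which each packet equals its mean. For every $\kappa>0$, the worst-case ratio of their expected errors is exactly
$$\big(\sqrt{\kappa}+\sqrt{1+\kappa}\big)^2 .$$
An explicit policy, linear in the battery charge, achieves this factor for the whole error covariance matrix. If the packets are at most $C$ and only their means are known, the exact factor is $2+\sqrt5$. Both guarantees also hold against a sensor that knows all arrivals in advance. Against that sensor, the worst-case ratio is $1+2\sqrt\kappa+O(\kappa)$ as $\kappa\to0$.

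## I. Introduction

A sensor powered by harvested energy must decide how much to spend before it knows how much will arrive. Spending too fast leaves later samples without energy, and spending too slowly lets the battery overflow. For a correlated field, the value of a sample also depends on the energy given to all other samples. The estimation error is then not a sum of per-slot costs.

If the supply were deterministic, the best allocation would solve a convex program. This paper determines how much of that performance can be guaranteed when the supply is random and revealed causally.

### A. Prior Work

Özçelikkale, McKelvey and Viberg [1] asked how the distortion of a correlated Gaussian field depends on the battery size and the energy statistics. They analyzed a policy that empties the battery in every transmission slot, for covariances whose nonzero eigenvalues are equal. Their high-probability bounds depend on the rank and the eigenvectors of the covariance, and are compared with a deterministic benchmark. They do not determine what the best online policy can achieve.

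Off-line allocations for correlated sources are studied in [2], [3]. Online policies for such sources have been obtained by heuristics [3] or Markov decision methods [4], [5].

Guarantees valid for all parameter values are known when the objective is a sum of identical per-slot utilities. Shaviv and Özgür [6] proved that spending a fixed fraction of the battery is within constant gaps of the optimal throughput for i.i.d. arrivals. They also identified all-or-nothing recharges as the worst case for that policy. Later work treats block i.i.d. arrivals [7], general concave utilities [8] and the best choice of the fraction [9]. Large-battery asymptotics appear in [10].

The closest result on distortion is due to Arafa and Ulukus [11]. For an i.i.d. Gaussian source and i.i.d. arrivals, they obtain an additive gap of half the source variance. An additive gap does not control the error ratio at high signal-to-noise ratio (SNR). We know of no earlier constant-factor guarantee on the error for general correlated fields.

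The idea of following online a plan that is feasible only in expectation comes from prophet inequalities, notably Alaei [12]. See [13] for online allocation with replenishment. Those works maximize a reward, so an occasional failure to serve a request costs little. Here a rare empty battery can dominate the expected error.

### B. Contributions

We consider amplify-and-forward transmission with gains known at the fusion center and an initially full battery.

For independent packets with bounded variance-to-mean ratio, Thm. 3.1 gives the exact worst-case ratio between the online error and the deterministic benchmark. The ratio does not depend on the horizon, the covariance or the SNR. Thm. 3.2 gives the exact ratio when the packets fit in the battery and only their means are known.

Thm. 3.3 fixes the arrival process and lets the battery grow. For every i.i.d. law with finite positive variance, the worst-case relative cost of not knowing the future has order $C^{-1/2}$. An upper bound of this order also holds for stationary irreducible finite-state Markov arrivals.

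The main step is Lemma 7.2. It propagates a lower bound on the harmonic mean of the battery charge through overflows, using only two moments of each packet.

Section II gives the model and Section III the bounds. Section IV treats stationary signals, Section V evaluates the bounds, and Section VI concludes. The remaining proofs are in Sections VII–X.

*Notation:* $A^\dagger$ is the conjugate transpose, $\preceq$ is the positive semi-definite order, and $x_+=\max\{x,0\}$. Expectations are over the energy arrivals and any randomization of the policy.

## II. System Model

### A. Signal Model

The field is $\mathbf x\sim\mathcal{CN}(0,K_{\mathbf x})$ with $P_x=\operatorname{tr}K_{\mathbf x}>0$. The covariance is arbitrary and may be singular.

### B. Sensing and Communications to the Fusion Center

At time $t=1,\dots,N$ the sensor spends energy $J_t$, and the fusion center receives
$$\mathbf y_t=\sqrt{J_t}\,A_t\mathbf x+\mathbf w_t .$$
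The noise vectors are $\mathcal{CN}(0,\sigma_w^2I)$ with $\sigma_w>0$, independent of each other and of everything else.

Each $A_t$ is a fixed matrix. Either $\operatorname{tr}(A_tK_{\mathbf x}A_t^\dagger)=1$, so that $J_t$ is the transmit energy averaged over the signal, or $A_t=0$. In *sample-by-sample* transmission, $A_t\mathbf x=x_t/\sigma_t$, where $\sigma_t^2$ is the variance of $x_t$. In the block transmission of [1], $A_t\mathbf x$ is the normalized buffer content at the end of a slot.

### C. Energy Constraints at the Sensor

Packets $E_t\ge0$ have means $\mu_t$ and variances $\nu_t$, and are independent of the field. The battery charge obeys
$$B_1=C,\qquad 0\le J_t\le B_t,\qquad B_{t+1}=\min\{C,\;B_t-J_t+E_{t+1}\}. \tag{1}$$
An *online* policy chooses $J_t$ from the packets received up to time $t$. An *off-line* policy may use all packets. Both know the statistics and may be randomized. Neither uses the signal values.

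The full initial battery is the convention of [6], [11]. An empty start, as in [1], is considered in Section IV.

### D. Estimation at the Fusion Center

As in [1], the fusion center knows $J=(J_1,\dots,J_N)$. Its MMSE error covariance is
$$\Sigma(J)=K_{\mathbf x}^{1/2}\Big(I+\sigma_w^{-2}\sum_tJ_t\,K_{\mathbf x}^{1/2}A_t^\dagger A_tK_{\mathbf x}^{1/2}\Big)^{-1}K_{\mathbf x}^{1/2}.$$
Matrix inversion is decreasing and convex in the order $\preceq$, so $\Sigma$ has both properties. Since $I+M/c\succeq(I+M)/c$ for $M\succeq0$ and $c\ge1$, we also have
$$\Sigma(J/c)\preceq c\,\Sigma(J),\qquad c\ge1. \tag{2}$$
Let $\varepsilon_{\rm on}$ and $\varepsilon_{\rm off}$ be the infima of $\mathbb E\operatorname{tr}\Sigma(J)$ over online and off-line policies.

## III. Performance Bounds

A *plan* is a deterministic allocation $a=(a_1,\dots,a_N)$ that is feasible when every packet equals its mean:
$$z_1=C,\qquad 0\le a_t\le z_t,\qquad z_{t+1}=\min\{C,\;z_t-a_t+\mu_{t+1}\}. \tag{3}$$
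The deterministic benchmark is the value of the convex program $\varepsilon_d=\min_a\operatorname{tr}\Sigma(a)$. It refines the total-energy benchmark of [1] by keeping the battery constraints.

**Lemma 3.1.** *For any arrival process with finite means and any off-line policy $J$, the vector $a=\mathbb EJ$ is a plan and $\Sigma(a)\preceq\mathbb E\Sigma(J)$. Hence $\varepsilon_d\le\varepsilon_{\rm off}\le\varepsilon_{\rm on}$.*

**Proof:** Jensen's inequality in (1) gives $\mathbb EB_t\le z_t$ by induction, so $a_t\le z_t$. The matrix inequality follows from the convexity of $\Sigma$. ∎

Given a plan and a reserve parameter $\rho>0$, define the online policy
$$J_t=a_t\,\frac{B_t}{z_t+\rho C}. \tag{4}$$
It is feasible and never empties the battery, because $a_t\le z_t$. Our main result is the following.

**Theorem 3.1.** *Let the battery start full. Let the packets be independent with $\nu_t\le\kappa C\mu_t$ for all $t$, where $\kappa>0$. Set*
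$$\rho=\kappa+\sqrt{\kappa(1+\kappa)},\qquad c=c(\kappa)=1+2\rho=\big(\sqrt\kappa+\sqrt{1+\kappa}\big)^2 .$$

*I. For every plan $a$, policy (4) satisfies*
$$\mathbb E\,\Sigma(J)\preceq\Sigma(a/c)\preceq c\,\Sigma(a) \tag{5}$$
*simultaneously for all $K_{\mathbf x}$, $A_t$ and $\sigma_w$. In particular,*
$$\varepsilon_d\le\varepsilon_{\rm off}\le\varepsilon_{\rm on}\le c\,\varepsilon_d .$$

*II. For every $C$ and $\kappa$,*
$$\sup\frac{\varepsilon_{\rm on}}{\varepsilon_d}=c,\qquad \frac{c}{1+2\kappa}\le\sup\frac{\varepsilon_{\rm on}}{\varepsilon_{\rm off}}\le c .$$
*The suprema are over all horizons, fields, matrices $A_t$, noise levels and arrival laws satisfying the assumptions.*

**Proof:** See Section VII.

The first inequality in (5) says that randomness and causality together cost at most $10\log_{10}c$ dB of SNR. Inverting $c(\kappa)$ gives a rule for sizing the battery. The guarantee $\varepsilon_{\rm on}\le(1+\eta)\varepsilon_d$ holds for all fields and all independent arrivals with $\nu_t\le V\mu_t$ if and only if
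$$C\ge\frac{4(1+\eta)}{\eta^2}\,V .$$

**Remark 3.1.** Since (5) is a matrix inequality, it covers every weighted mean-square error. Setting $A_l=0$ for $l>t$ shows that it also covers causal filtering and prediction. The passage from energies to errors uses only the marginal law of each $J_t$. Thus (5) extends to several sensors with separate batteries and orthogonal channels. Each must satisfy the assumptions, but their supplies may depend on one another.

A constant factor remains available without information on the variances.

**Theorem 3.2.** *Let the battery start full, and let the packets be independent with $E_t\le C$. With $\rho=(1+\sqrt5)/2$, policy (4) satisfies (5) with $c=2+\sqrt5$. Over this class, $\sup\varepsilon_{\rm on}/\varepsilon_d=2+\sqrt5$, even if the packets are required to be i.i.d.*

**Proof:** See Section VIII.

Replacing $E_t$ by $\min\{E_t,C\}$ does not change (1). Hence $\varepsilon_{\rm on}\le(2+\sqrt5)\,\varepsilon_{\rm off}$ for all independent arrivals and every initially full battery.

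The extremal example for Thm. 3.1 has mean packet size equal to $C$. The next result shows that the order $\sqrt\kappa$ persists when packets are small compared with the battery.

**Theorem 3.3.** *Fix the arrival process, and let the battery start full.*

*I. Suppose the packets are i.i.d. with mean $\mu$ and variance $0<\nu<\infty$, and put $\kappa=\nu/(\mu C)$. For all sufficiently large $C$,*
$$1+\tfrac15\sqrt\kappa\le\sup\frac{\varepsilon_{\rm on}}{\varepsilon_{\rm off}}\le c(\kappa),$$
*where the supremum is over horizons, fields, matrices $A_t$ and noise levels.*

*II. Suppose the packets form a stationary irreducible finite-state Markov chain with positive mean. Then $\varepsilon_{\rm on}\le(1+O(C^{-1/2}))\,\varepsilon_d$ as $C\to\infty$, with a constant that depends only on the chain.*

**Proof:** See Section IX.

## IV. Circularly Wide-Sense Stationary Signals

Let $K_{\mathbf x}$ be an $N\times N$ circulant matrix with eigenvalues $\lambda_k$, and let the field be sent sample by sample. Spending energy $h$ on every sample gives the error
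$$D(h)=\sum_k\frac{\lambda_k}{1+hN\lambda_k/(P_x\sigma_w^2)} .$$
In the model of [1], with $s$ equal nonzero eigenvalues, this is $P_x/(1+hN/(s\sigma_w^2))$.

**Theorem 4.1.** *Let the packets be i.i.d. with mean $0<\mu\le C$ and variance at most $\kappa C\mu$. With $\rho,c$ as in Thm. 3.1, consider the policy*
$$J_t=\frac{\mu}{(1+\rho)C}\,B_t \tag{6}$$
*and its error $\varepsilon=\operatorname{tr}\Sigma(J)$.*

*I. If the battery starts full, then*
$$D(\mu+C/N)\le\varepsilon_{\rm off}\le\mathbb E\varepsilon\le D(\mu/c),$$
*and $\mathbb P\big(\varepsilon\ge(1+\eta)D(\mu)\big)\le2\rho/\eta$ for every $\eta>0$.*

*II. If the battery starts empty and the sensor waits for it to fill before using (6), then*
$$\mathbb E\varepsilon\le D(\mu/c)+(1+\kappa)\frac C\mu\max_k\lambda_k .$$

**Proof:** See Section X.

Policy (6) needs neither the spectrum nor the noise level. For bounded spectra, the start-up term in Part II contributes $O(1/N)$ per sample.

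Holding energy back matters at high SNR. Let $q=\mathbb P(E_t=0)$. The policy of [1] with slots of length $Q$ sends $N(1-q^Q)$ samples on average. In the model of [1], its expected error is therefore at least $P_x\big(1-N(1-q^Q)/s\big)$ at every SNR.

The fraction $\mu/C$ of [6], [11] is (6) with $\rho=0$. For $E_t\in\{0,C\}$ and $0<q<1$, it gives $\mathbb E[1/J_t]\ge(t-1)/C$. Its error ratio on a white field is then unbounded as $\sigma_w\to0$ and $N\to\infty$.

## V. Numerical Results

The table evaluates $c(\kappa)$ for the two arrival laws used in [1], both with mean $0.4$. The entries come from the formula in Thm. 3.1 and bound $\varepsilon_{\rm on}/\varepsilon_d$ for every field.

| Arrival law | $\nu/\mu$ | $C=1$ | $C=2$ | $C=8$ | $C=32$ | $C=128$ |
|---|---|---|---|---|---|---|
| Bernoulli$(0.4)$ | $3/5$ | 4.16 | 2.85 | 1.72 | 1.32 | 1.15 |
| Uniform$[0,0.8]$ | $2/15$ | 2.05 | 1.67 | 1.30 | 1.14 | 1.07 |

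Values are rounded up. The Bernoulli supply needs a battery $4.5$ times larger for the same guarantee.

## VI. Conclusions

For independent arrivals and an initially full battery, every deterministic plan can be followed online with an SNR loss of at most $(\sqrt\kappa+\sqrt{1+\kappa})^2$. No smaller factor holds over this class. The worst case already occurs for a white field, so correlation does not increase the worst-case loss.

Two constants are not determined here. One is the exact ratio to the off-line optimum at fixed $\kappa$, which Thm. 3.1 gives to first order in $\sqrt\kappa$. The other is the exact coefficient of $\sqrt\kappa$ for a fixed arrival law.

## VII. Proof of Thm. 3.1

Rescaling all energies and $\sigma_w^2$, we take $C=1$. Note that $\kappa=\rho^2/c$.

### A. Reduction to Harmonic Means

The first lemma is a form of the classical concavity of the MMSE in the noise variances; compare [14].

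**Lemma 7.1.** *Let $h\ge0$ be deterministic, and suppose $\mathbb E[h_t/J_t]\le1$ whenever $h_t>0$. Then $\mathbb E\Sigma(J)\preceq\Sigma(h)$.*

**Proof:** Let $\sum_tL_t\mathbf y_t$ be the MMSE estimator for the allocation $h$, with sums over $h_t>0$. Under the allocation $J$, use the estimator $\sum_t\sqrt{h_t/J_t}\,L_t\mathbf y_t$. Its signal part is unchanged, so its error covariance is
$$\Sigma(h)+\sigma_w^2\sum_t\Big(\frac{h_t}{J_t}-1\Big)L_tL_t^\dagger .$$
This matrix dominates $\Sigma(J)$. Take expectations. ∎

### B. An Invariant of the Battery

Call a random variable $b\in(0,1]$ *adequate for the level* $\ell\in[\rho,1+\rho]$ if
$$\mathbb E[1/b]\le c/\ell, \tag{7}$$
$$\mathbb E\big[(\ell-(1+\rho)b)_+^2\big]\le\kappa\ell . \tag{8}$$
Condition (7) is what Lemma 7.1 needs. Condition (8) will control the effect of overflow. Both are preserved if $b$ is increased. They are also preserved if $b$ and $\ell$ are multiplied by the same constant in $(0,1]$, as long as the level stays at least $\rho$.

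**Lemma 7.2.** *Let $b$ be $\mathcal F$-measurable and adequate for $\ell$. Let $e\ge0$ satisfy $\mathbb E[e|\mathcal F]=\mu$ and $\operatorname{Var}[e|\mathcal F]\le\kappa\mu$, where $\mu$ is a constant with $\ell'=\ell+\mu\le1+\rho$. Then $b'=\min\{1,b+e\}$ is adequate for $\ell'$.*

**Proof:** Put $W=(\ell-(1+\rho)b)_+$ and define $W'$ likewise from $\ell',b'$. If $b'=1$, then $W'=0$. Otherwise $W'\le(W+\mu-e)_+$. Hence
$$\mathbb EW'^2\le\mathbb EW^2+\kappa\mu\le\kappa\ell',$$
which is (8) for $b'$.

For (7), introduce the random variables
$$d=1-b,\qquad d'=(d-e)_+,\qquad u=d/b,\qquad u'=d'/b',$$
and the constants
$$v=c-\ell,\quad v'=c-\ell',\quad z=\ell-\rho,\quad r=1+\rho-\ell',\quad \theta=\frac z\ell,\quad m=\frac{v\ell'}c .$$
By (7) and Jensen's inequality, $\mathbb Eu\le v/\ell$ and $\mathbb Ed\le v/c$. We must show that $\mathbb Eu'\le v'/\ell'$. Since $0\le z\le1$,
$$v\ell=\rho(1+\rho)+z(1-z)\ge\rho(1+\rho). \tag{9}$$

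*Step 1: two pointwise bounds.* We claim that
$$u'\le u\Big(1-\frac em\Big)^2+\frac{eR}{m^2} \tag{10}$$
holds both for $R=R_1=dd'$ and for $R=R_2=(d-m^2)_+/(1+m)$.

If $e\ge d$, then $u'=0$ and the claim is clear. If $e<d$, then $u-u'=e/(bb')$ and $e+bd'=db'$. Expanding the squares gives
$$u'-u\Big(1-\frac em\Big)^2=\frac e{m^2}\Big[dd'-\frac{(m-db')^2}{bb'}\Big].$$
The bracket is at most $R_1$. It can also be rewritten and bounded by the arithmetic–geometric mean inequality:
$$d+\frac1b\Big(2md-\frac{m^2}{b'}-db'\Big)\le d-\frac{2m\sqrt d}{1+\sqrt d}\le d-m\sqrt d=(d-m^2)\frac{\sqrt d}{\sqrt d+m}\le R_2 .$$

*Step 2: a sufficient condition.* Taking expectations in (10),
$$m^2\,\mathbb Eu'\le\frac v\ell\big[(m-\mu)^2+\kappa\mu\big]+\mathbb E[eR].$$
We have $m-\mu=\ell v'/c$ and $v\ell'-\ell v'=c\mu$. Therefore
$$m^2\frac{v'}{\ell'}-\frac v\ell\big[(m-\mu)^2+\kappa\mu\big]=\frac{\mu v}c\Big(v'-\frac{\rho^2}\ell\Big)=\frac{\mu v}c\,(r+\rho\theta).$$
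It suffices to show, for one of the two choices of $R$, that
$$\mathbb E[eR]\le\frac{\mu v}c\,(r+\rho\theta). \tag{11}$$

*Step 3: the case $z\le\rho$.* We use $R_2$. It is $\mathcal F$-measurable, so $\mathbb E[eR_2]=\mu\,\mathbb ER_2$. If $m\ge1$, then $R_2=0$ and (11) holds. Otherwise put $\delta=1-m$. Then $R_2\le(\delta-b/2)_+$, and
$$\delta=\frac{vr+(1+\rho)z-\rho^2}c\le\frac{vr+z}c .$$
Let $\tau=\min\{\ell/c,\delta\}$. Since $b\ge2\tau-\tau^2/b$ and $\tau\le\delta$,
$$(\delta-b/2)_+\le\delta-\tau+\frac{\tau^2}{2b}.$$
By (7) and $\tau\le\ell/c$, it follows that $\mathbb ER_2\le\delta-\tau/2$.

If $\tau=\ell/c$, this is at most $vr/c$, because $z\le\ell/2$. If $\tau=\delta$, it is at most $(vr+z/2)/c$. Here $v=1+\rho-z\ge1$ and $\rho/\ell\ge1/2$, so $z/2\le v\rho\theta$. In both cases (11) holds.

*Step 4: the case $z>\rho$.* Now $\theta>1/2$, and we use $R_1$. Given $\mathcal F$, the variable $d'$ is a nonincreasing function of $e$. Hence $\mathbb E[ed'|\mathcal F]\le\mu\,\mathbb E[d'|\mathcal F]$. Put
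$$g=\mathbb E[(d-r-e)_+\,|\,\mathcal F].$$
Since $d'\le r+(d-r-e)_+$, we obtain $\mathbb E[eR_1]\le\mu\big(rv/c+\mathbb E[dg]\big)$. It remains to prove
$$\mathbb E[dg]\le\rho\theta v/c . \tag{12}$$

Let $\zeta=r+\mu=v-\rho=1+\rho-\ell$. The definition of $W$ gives
$$(1+\rho)d\le\zeta+W . \tag{13}$$
By (8) and the Minkowski and Cauchy–Schwarz inequalities,
$$(1+\rho)^2\,\mathbb Ed^2\le\big(\zeta+\sqrt{\kappa\ell}\big)^2\le(\zeta+\rho)\Big(\zeta+\frac{\kappa\ell}\rho\Big)=\frac{v^2(1+\rho)}c .$$
Put $\gamma=(\mathbb Eg^2)^{1/2}$ and $\gamma_0=\theta\sqrt{\kappa(1+\rho)}$. If $\gamma\le\gamma_0$, then
$$\mathbb E[dg]\le\frac{v\gamma_0}{\sqrt{c(1+\rho)}}=\frac{\rho\theta v}c,$$
which is (12).

Suppose $\gamma>\gamma_0$. Every square-integrable $Z$ satisfies
$$\mathbb E[Z_+]\;\mathbb E[(-Z)_+]=\tfrac14\big[(\mathbb E|Z|)^2-(\mathbb EZ)^2\big]\le\tfrac14\operatorname{Var}Z,$$
which is Scarf's mean–variance bound [15]. Applied conditionally to $Z=d-r-e$, it gives
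$$g\,(g+\zeta-d)\le\kappa\mu/4\le\kappa\zeta/4 .$$
By (13), $\zeta-d\ge\rho d-W$. Thus $\rho dg\le\kappa\zeta/4+Wg-g^2$, and
$$\rho\,\mathbb E[dg]\le\kappa\zeta/4+\gamma\sqrt{\kappa\ell}-\gamma^2 .$$
The right side decreases for $\gamma\ge\sqrt{\kappa\ell}/2$, and $\gamma_0\ge\sqrt{\kappa\ell}/2$. We may therefore replace $\gamma$ by $\gamma_0$. Using $\sqrt{\ell(1+\rho)}\le1+\rho-\zeta/2$, then $\theta>1/2$, and then (9), we get
$$\rho\,\mathbb E[dg]\le\kappa\Big[\frac{\zeta(1-2\theta)}4+\theta(1-\theta)(1+\rho)\Big]\le\kappa\theta\,\frac{\rho(1+\rho)}\ell\le\kappa\theta v .$$
Since $\kappa/\rho=\rho/c$, this is (12). ∎

### C. Proof of Part I

Let $\mathcal F_t$ be the arrival history up to time $t$. We use only the following consequences of the assumptions:
$$M_t:=\mathbb E[E_t|\mathcal F_{t-1}]\ge\mu_t,\qquad \operatorname{Var}[E_t|\mathcal F_{t-1}]\le\kappa CM_t . \tag{14}$$

We show by induction that $B_t$ is adequate for $z_t+\rho$. This holds for $B_1=1$. Spending according to (4) multiplies the charge by $(z_t-a_t+\rho)/(z_t+\rho)$. Hence $b=B_t-J_t$ is adequate for $\ell=z_t-a_t+\rho$.

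Let $\mu=z_{t+1}-(z_t-a_t)$, so that $0\le\mu\le\mu_{t+1}$. Put $e=\mu E_{t+1}/M_{t+1}$, or $e=0$ if $\mu=0$. Then $e\le E_{t+1}$, and $e$ satisfies the hypotheses of Lemma 7.2 with $\mathcal F=\mathcal F_t$. Thus $B_{t+1}\ge\min\{1,b+e\}$ is adequate for $z_{t+1}+\rho$.

Whenever $a_t>0$, condition (7) now gives
$$\mathbb E[a_t/J_t]=(z_t+\rho)\,\mathbb E[1/B_t]\le c . \tag{15}$$
Lemma 7.1 with $h=a/c$, together with (2), proves (5). An optimal plan and Lemma 3.1 give the bounds on $\varepsilon_{\rm on}$.

### D. Proof of Part II

We split time at the recharges, as in [6].

**Lemma 7.3.** *Let independent samples with variances $\sigma_t^2$ be sent sample by sample. Let the packets be i.i.d., equal to $0$ with probability $q\in(0,1)$ and at least $C=1$ otherwise. Then*
$$\varepsilon_{\rm on}\ge\frac{\sigma_w^2}{1+N\sigma_w^2}\sum_{t,l}\sigma_t\sigma_l\,q^{|t-l|/2}.$$

**Proof:** Sample $t$ has error $\sigma_w^2\sigma_t^2/(J_t+\sigma_w^2)$. An epoch starts at time $1$ and at each later recharge. Thus one starts at time $k$ with probability $\pi_k$, where $\pi_1=1$ and $\pi_k=1-q$ for $k>1$.

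Condition on the history at the start $k$ of an epoch and on the randomization of the policy. Let $j_t$ be the energy used at time $t\ge k$ if no recharge occurs at times $k+1,\dots,t$. These numbers are determined, and $\sum_tj_t\le1$. By Cauchy–Schwarz, the expected error in the epoch is
$$\sigma_w^2\sum_{t\ge k}\frac{q^{t-k}\sigma_t^2}{j_t+\sigma_w^2}\ge\frac{\sigma_w^2}{1+N\sigma_w^2}\Big(\sum_{t\ge k}\sigma_tq^{(t-k)/2}\Big)^2 .$$
Multiply by $\pi_k$, sum over $k$, and use $\sum_{k\le t}\pi_kq^{t-k}=1$. ∎

Take $\sigma_t=1$. Let $E_t=1+\kappa$ with probability $1/(1+\kappa)$, and $E_t=0$ otherwise. Then $\mu_t=1$, $\nu_t=\kappa$ and $q=\kappa/(1+\kappa)$. The plan $a_t=1$ gives $\varepsilon_d\le N\sigma_w^2$. Letting $\sigma_w\to0$ and then $N\to\infty$ in Lemma 7.3,
$$\liminf\frac{\varepsilon_{\rm on}}{N\sigma_w^2}\ge\frac{1+\sqrt q}{1-\sqrt q}=c .$$
This proves the first assertion.

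An off-line policy can spread the battery evenly over each epoch. An epoch of length $T$ then contributes at most $\sigma_w^2T^2$. Times $t$ and $l$ share an epoch with probability $q^{|t-l|}$, so
$$\varepsilon_{\rm off}\le\sigma_w^2\sum_{t,l}q^{|t-l|}\le N\sigma_w^2\,\frac{1+q}{1-q}=N\sigma_w^2(1+2\kappa).$$
This proves the second assertion. ∎

## VIII. Proof of Thm. 3.2

Take $C=1$. Here $c=1+2\rho=\rho(1+\rho)$. We repeat the induction of Section VII-C, keeping only condition (7).

In the notation of Lemma 7.2, $0\le e\le1$ implies $u'\le(1-e)u$. By (9), $v\ell'\ge v\ell\ge c$. Therefore
$$\mathbb Eu'\le\frac v\ell-\frac{\mu v}\ell\le\frac v\ell-\frac{c\mu}{\ell\ell'}=\frac{v'}{\ell'} .$$
This gives (15), and hence (5).

For sharpness, let the packets be i.i.d. Bernoulli$(p)$ and index time by $-n,\dots,n$. Take independent samples with $\sigma_0=1$ and $\sigma_t=p\exp(-\alpha p|t|)$ for $t\ne0$, where $\alpha=1/(2c)$. The allocation $a_0=1$, $a_t=p$ for $t\ne0$ is a plan, so $\varepsilon_d\le\sigma_w^2\sum_t\sigma_t^2/a_t$.

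Let $\sigma_w\to0$, then $n\to\infty$, then $p\to0$. Put $\beta=\alpha+\frac12=1/\rho$. Evaluating the Riemann sums gives
$$\sum_t\frac{\sigma_t^2}{a_t}\to1+\frac1\alpha=1+2c,$$
$$\sum_{t,l}\sigma_t\sigma_l(1-p)^{|t-l|/2}\to1+\frac4\beta+\frac2{\beta^2}+\frac2{\alpha\beta}=3c+4c\rho=c\,(1+2c).$$
The four terms come from $t=l=0$, exactly one zero index, indices of opposite signs, and indices of the same sign. Lemma 7.3 now shows that the ratio approaches $c$. ∎

## IX. Proof of Thm. 3.3

*Part I.* The upper bound is Thm. 3.1. For the lower bound, put $n=\lfloor C/(2\mu)\rfloor$, measure energy in units of $C$, and take $\sigma_w^2=\kappa$. Let the field have two independent components, of variances $1$ and $8$, sent at times $1$ and $n+1$. Set $A_t=0$ at other times.

The harvest $S$ between the two transmissions has mean $\frac12+O(\kappa)$ and variance $(\frac12+o(1))\kappa$. An online policy chooses $J_1=j$ independently of $S$, and $J_{n+1}\le1-(j-S)_+$. The tangents to $1/x$ at $\frac12$ and $1$ give
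$$\frac1{j+\kappa}+\frac8{J_{n+1}+\kappa}\ge12-4j+8(j-S)_+-12\kappa=12-4S+4|j-S|-12\kappa .$$
By the central limit theorem and uniform integrability, $\min_j\mathbb E|j-S|=(1+o(1))\sqrt{\kappa/\pi}$. Hence
$$\varepsilon_{\rm on}/\sigma_w^2\ge10+(4+o(1))\sqrt{\kappa/\pi}.$$

An off-line policy can take $J_1$ equal to $S$ clipped to $[\frac14,\frac34]$, and spend the whole battery at time $n+1$. Its error divided by $\sigma_w^2$ is at most $1/S+8$ when $S\in[\frac14,\frac34]$, and at most $36$ always. It is therefore at most $12-4S+K(S-\frac12)^2$ for an absolute constant $K$. Thus $\varepsilon_{\rm off}/\sigma_w^2\le10+O(\kappa)$. The claim follows from $0.4/\sqrt\pi>1/5$.

*Part II.* Let $\mu$ be the mean packet and $E_u$ the largest. Divide time into blocks of length $n=\lceil\sqrt C\rceil$, padding the plan with zeros. Let $S_k$ be the sum of the $n$ packets that follow the transmissions of block $k$.

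By the Poisson equation for the chain, $S_k-n\mu$ is a sum of $n$ bounded martingale differences plus a bounded term. Given the history at the start of the block, $S_k$ therefore has mean $n\mu+O(1)$ and variance $O(n)$.

We run a virtual battery of capacity $C'=C-nE_u$. It starts full and obeys
$$\tilde B_{k+1}=\min\{C',\;\tilde B_k-\tilde J_k+S_k\},$$
where $\tilde J_k\le\tilde B_k$ is the total energy spent in block $k$.

By induction, the real charge at the start of block $k$ is at least $\tilde B_k$, so this spending is feasible. Indeed, without overflow the real charge changes by $S_k-\tilde J_k$. With overflow, it ends at no less than $C-\tilde J_k\ge\tilde B_k+S_k-\tilde J_k$.

Let $\tilde a_k$ be the block sums of a plan $a$. They form a plan for capacity $C+n\mu$ and block means $n\mu$. To see this, note from (3) that $\tilde a_k\le z_{(k-1)n+1}+n\mu$, while by induction the planned charge at block $k$ is at least this amount.

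Choose $\alpha=1-O(C^{-1/2})$ so that $\alpha(C+n\mu)\le C'$ and every conditional mean of $S_k$ is at least $\alpha n\mu$. Then $\alpha\tilde a$ is a plan for the virtual battery with means $\alpha n\mu$. Condition (14) holds for this battery with $\kappa=O(1/C)$.

Apply (4) to the virtual battery, and divide $\tilde J_k$ within the block in proportion to $a_t$. By (15), $\mathbb E[\alpha a_t/J_t]\le c(\kappa)$. Lemma 7.1 and (2) give the factor $c(\kappa)/\alpha=1+O(C^{-1/2})$. ∎

## X. Proof of Thm. 4.1

*Part I.* The allocation $a_t=\mu$ is a plan with $z_t=C$, and (4) becomes (6). Thm. 3.1 gives $\mathbb E\varepsilon\le D(\mu/c)\le cD(\mu)$.

Every plan spends at most $C+N\mu$ in total. The function $\operatorname{tr}\Sigma$ is convex, decreasing and invariant under cyclic shifts. Averaging a plan over its shifts gives $\varepsilon_d\ge D(\mu+C/N)$, and Lemma 3.1 gives the lower bound.

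Finally, $J_t\le\mu$, so $\varepsilon-D(\mu)\ge0$. This variable has mean at most $2\rho D(\mu)$. Markov's inequality gives the probability bound.

*Part II.* Let $T$ be the first time at which the total harvest reaches $C$. Lorden's inequality [16] states that the expected overshoot of an i.i.d. nonnegative sum over any level is at most $\mathbb E[E_1^2]/\mu$. With Wald's identity, this gives $\mu\,\mathbb ET\le C+\mu+\kappa C$.

Suppose the samples before time $T$ had been sent with energy $\mu$. The packets after $T$ are independent of the past, so (15) and Lemma 7.1 apply conditionally on $T$. The expected error would then be at most $D(\mu/c)$.

Removing those observations increases the error covariance by a positive semi-definite matrix of rank at most $T-1$ that is dominated by $K_{\mathbf x}$. Its trace is at most $(T-1)\max_k\lambda_k$. Taking expectations completes the proof. ∎
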